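# Deep Neural Nets with Sign Activations have Compact Convex Models Only in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a deep parallel network with sign activations and weight decay is equivalent to a Lasso problem. On 1-D data the Lasso features are binary vectors with a bounded number of switches, and the problem has a compact description. We determine how large a convex model must be in every fixed dimension $d\ge2$. For $N$ data points and sufficiently deep units of width $m$, the smallest convex model that approximates the training objective within a factor $\alpha$ has worst-case size

$$N^{\Theta\left(1+m/\alpha^{1/(d-1)}\right)}.$$

The lower bound is unconditional, holds at every depth $L\ge3$, and covers all semidefinite programs, including all Lasso and group Lasso models. The upper bound is an explicit network flow model whose features switch between narrow units. In particular, exact models on planar data have size $N^{\Theta(m)}$, and from depth 4 onward the best factor attainable at polynomial size is $\Theta(m^{d-1})$. The main tool is a high-accuracy decomposition of smoothed positive semidefinite matrix functions into squares.

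## 1 Introduction

A sign neuron outputs a single bit. This makes sign networks cheap to evaluate, but it leaves no useful gradient for training. Convex reformulation avoids this difficulty. For parallel sign networks with weight decay, training is equivalent [1, 2] to the Lasso problem

$$p^*(\mathbf y,\beta)=\min_{\mathbf z}\ \tfrac12\|\mathbf A\mathbf z-\mathbf y\|_2^2+\beta\|\mathbf z\|_1. \tag{1}$$

The columns of $\mathbf A$, called *features*, are the possible outputs of one unit on the data. Together they form the *dictionary*.

Zeger and Pilanci [1] identified the dictionary for 1-D data. For units of width $m$ and any depth $L\ge3$, it consists of the sign vectors with at most $m$ switches. There are roughly $N^m$ such vectors, but they are the paths of a small graph, so (1) can be rewritten with polynomially many constraints. General 2-D data and higher dimensions are left open in [1], where the growth of the dictionary is also identified as a limitation.

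The 1-D case shows that counting features does not measure the cost of convexity, since auxiliary variables can compress a large dictionary. We therefore ask for the smallest convex program that represents deep training, exactly or approximately. We answer this question for semidefinite-representable programs in every fixed dimension.

### 1.1 Contributions

Fix $d\ge2$. The parameter $t$ below controls the size of the model.

1. At every depth $L\ge3$, a semidefinite model with approximation ratio at most $c(m/t)^{d-1}$ must have size $N^{\Omega(t)}$ on some data set (Theorem 3.1).
2. A multivariate version of the switching set gives a linearly constrained model of size $mN^{O(t)}$ and ratio $O((m/t)^{d-1})$ on every data set, provided $L\ge3+t^{d-1}$ (Theorem 3.3).
3. These bounds determine the trade-off between size and accuracy (Theorem 3.4, Corollary 3.5).
4. Lasso models obey the same law with $d$ in place of $d-1$. Thus general convex constraints save exactly one dimension (Proposition 3.6).
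5. After smoothing, a bounded positive semidefinite matrix function decomposes into smoothed squares with error $\varepsilon$ and effective degree polylogarithmic in $1/\varepsilon$ (Lemma 4.1).

### 1.2 Related Work

The closest works are [1] and [2]. Ergen et al. [2] derive Lasso models for deep threshold networks in any dimension. Zeger and Pilanci [1], building on [3], make the dictionaries explicit for 1-D data and for bias-free networks on a half plane. Other activations lead to group Lasso models [4], semidefinite models [5] and randomized approximate models [6]. These works construct particular programs, whereas our lower bound applies to all programs of these types.

Hardness results in the plane are known for separating points by lines [7] and for training 2-layer networks with a prescribed number of neurons [8]. They rely on complexity assumptions and concern exact fitting. Exact algorithms for threshold networks of fixed size appear in [9]. To our knowledge, no earlier work determines the size of approximate convex models for deep sign networks in fixed dimension.

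Our lower bound uses the correspondence between convex lifts and matrix factorizations [10, 11, 12]. It follows the outline of Lee, Raghavendra and Steurer [13]: approximate one factor by a low-degree square, then apply a random restriction. The degree in [13] grows with the sup norm of a test function. Ours has sup norm $N^{\Theta(t)}$, which is too large for that argument, and Lemma 4.1 removes this obstacle. For linear programs, a high-accuracy approximation theorem is given in [14].

The test function is a truncated likelihood ratio, as in pseudo-calibration [15], which was applied to linear extended formulations in [16]. Sparse random instances are standard for the densest subgraph problem [17], and sum-of-squares lower bounds for them appear in [18]. Our upper bound uses geometric cuttings [19, 20].

## 2 Preliminaries

### 2.1 Notation and assumptions

The data are $N\ge2$ distinct points in $\mathbb R^d$. Unless stated otherwise, $d\ge2$. Let $[n]=\{1,\dots,n\}$. The activation is $\sigma(x)=1$ for $x\ge0$ and $\sigma(x)=-1$ otherwise.

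The constants $0<c\le1\le C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $d$ unless noted. They may change between statements. For a random matrix $U$, write $\|U\|_{L^2}^2=\mathbb E\|U\|_F^2$.

### 2.2 Neural net architectures

We use the rectangular networks of [1]. A *unit* of depth $L\ge3$ and width $m$ has $L-2$ fully connected layers of $m$ sign neurons, followed by one sign neuron. All neurons have biases. A network is a linear combination of any number of units, with trainable amplitudes.

Let $\mathcal D\subset\{-1,1\}^N$ be the set of outputs of units on the data. It is closed under negation. It spans $\mathbb R^N$, because it contains all step functions along a generic direction.

### 2.3 Training problem

With squared loss and weight decay $\beta>0$, the optimal training objective equals (1), where $\mathbf A$ has column set $\mathcal D$ [1, Proposition E.9]. Let $\|\cdot\|_{\mathcal D}$ be the norm with unit ball $\operatorname{conv}\mathcal D$. Then

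$$p^*(\mathbf y,\beta)=\min_{\mathbf u}\ \tfrac12\|\mathbf u-\mathbf y\|_2^2+\beta\|\mathbf u\|_{\mathcal D},\qquad \lim_{\beta\to0}\frac{p^*(\mathbf y,\beta)}{\beta}=\|\mathbf y\|_{\mathcal D}. \tag{2}$$

**Definition 2.1.** A *convex model of size $r$* is a problem

$$\tilde p(\mathbf y,\beta)=\inf_{\mathbf w}\left\{\tfrac12\|\mathbf M\mathbf w-\mathbf y\|_2^2+\beta\,\mathbf c^T\mathbf w\ :\ Z(\mathbf w)\succeq0\right\}, \tag{3}$$

where $Z$ is an affine map into symmetric $r\times r$ matrices. The objects $\mathbf M,\mathbf c,Z$ may depend arbitrarily on the data points and the architecture, but not on $\mathbf y$ or $\beta$. The model has *ratio* $\alpha$ if, for some $\theta>0$,

$$\theta\,p^*(\mathbf y,\beta)\le\tilde p(\mathbf y,\beta)\le\theta\alpha\,p^*(\mathbf y,\beta)\quad\text{for all }\mathbf y\in\mathbb R^N,\ \beta>0.$$

The factor $\theta$ allows both restrictions and relaxations of the training problem. Exact models have ratio 1. A diagonal $Z$ encodes $r$ linear inequalities, so a Lasso with $F$ columns has size $2F$. Constrained group Lasso and nuclear norm problems also have the form (3), with size polynomial in their dimensions. The time spent constructing a model is not restricted.

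## 3 Main Results

We first state the lower bound, then construct a model that matches it. Proofs are deferred to Appendices B–D.

**Theorem 3.1.** *Let $L\ge3$, let $d\le t\le m$ be an integer, and let $N\ge(2m)^{Ct^{d-1}}$. There are $N$ points in $\mathbb R^d$ on which every convex model with ratio $\alpha\le c(m/t)^{d-1}$ has size at least $N^{t/(9d)}$.*

The data in Theorem 3.1 form an unevenly spaced grid, which is the same for all depths. For fixed $t$, the number of points need only be polynomial in the width.

A 1-D feature switches between constants. In higher dimensions we let it switch between functions of a few halfspaces. After a generic rotation, index the data by increasing first coordinate.

**Definition 3.2.** A *$(k,t)$-switching feature* is a vector in $[-1,1]^N$ obtained as follows. Split $[N]$ into $k$ consecutive, possibly empty intervals. Partition the points of each interval into cells using $t+d+1$ halfspaces, chosen separately for each interval. Assign one value to each cell.

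These features are paths in a directed graph. Its nodes are a source $(0,0)$, a sink $(k,N)$, and the pairs $(j,a)$ with $0<j<k$ and $0\le a\le N$. For $a\le b$, there is one arc $e$ from $(j-1,a)$ to $(j,b)$ for each partition $\Pi_e$ of the points $a+1,\dots,b$ by $t+d+1$ halfspaces. The *switching program* is

$$\min_{f,z}\ \frac12\Big\|\sum_e\sum_{S\in\Pi_e}z_{e,S}\mathbf 1_S-\mathbf y\Big\|_2^2+\beta\,|f|\quad\text{s.t.}\quad|z_{e,S}|\le f_e, \tag{4}$$

where $f$ ranges over nonnegative source-to-sink flows and $|f|$ is the flow value.

**Theorem 3.3.** *Let $1\le t\le cm$ be an integer, $k=\lfloor cm/t\rfloor$, and $L\ge3+t^{d-1}$. On every data set, the switching program has size at most $mN^{Ct}$ and satisfies*

$$p^*\le\tilde p\le C(m/t)^{d-1}p^*.$$

*A solution can be converted into a network whose objective in (1) is at most $\tilde p$.*

The reconstruction decomposes the flow into paths and turns each path into units. Together, the two theorems give the main result.

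**Theorem 3.4.** *Fix $m$, $\alpha\ge1$ and $L\ge3+m^{d-1}$. Let $r_N$ be the least $r$ such that every set of $N$ points in $\mathbb R^d$ has a convex model of size at most $r$ and ratio $\alpha$. For all sufficiently large $N$,*

$$c\left(1+\frac{m}{\alpha^{1/(d-1)}}\right)\ \le\ \frac{\log r_N}{\log N}\ \le\ C\left(1+\frac{m}{\alpha^{1/(d-1)}}\right).$$

*The lower bound holds for every $L\ge3$. The upper bound uses only linear constraints.*

In the plane, the optimal size is $N^{\Theta(1+m/\alpha)}$. Semidefinite constraints improve the exponent by at most a constant factor over linear ones. The two ends of the trade-off need almost no assumption on depth.

**Corollary 3.5.**

1. *For every $L\ge3$, the smallest exact convex models have worst-case size $N^{\Theta(m)}$ as $N\to\infty$.*
2. *For every $L\ge4$, there are models of size polynomial in $N$ and $m$ with ratio $O(m^{d-1})$.*
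3. *For every $L\ge3$, every function $g$ and every constant $b$, models of size at most $g(m)N^b$ have worst-case ratio $\Omega_{d,b}(m^{d-1})$.*

For comparison, let $d=1$, take $k=m+1$, and use no halfspaces inside the intervals. By [1, Theorem 3.4], program (4) is then exact, and its size is $O(mN^2)$. The underlying polytope is studied in [22]. Hence $d=1$ is the only dimension in which all data sets have exact models of polynomial size.

The next result measures what the flow constraints contribute.

**Proposition 3.6.** *If the models in Theorem 3.4 are required to be Lasso problems, with arbitrary dictionary matrices, then $\log r_N/\log N=\Theta(1+m/\alpha^{1/d})$ for all sufficiently large $N$.*

In particular, no label-independent feature sampling scheme of polynomial size has a worst-case ratio better than order $m^d$. The switching program improves on all such schemes by a factor of order $m$.

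## 4 Smoothed squares and planted hypergraphs

This section states the two results behind Theorem 3.1. They are proved in Appendix A.

Let $G$ be a finite vector of independent Bernoulli variables. Define $(T_\tau f)(G)=\mathbb E[f(G')\mid G]$, where $G'$ keeps each coordinate of $G$ with probability $e^{-\tau}$ and resamples it otherwise. These operators satisfy $T_\tau T_{\tau'}=T_{\tau+\tau'}$, preserve means and positivity, and contract $L^1$ and $L^2$.

**Lemma 4.1.** *Let $B(G)$ be an $r\times r$ positive semidefinite matrix with $\operatorname{Tr}B(G)\le1$ for every $G$. Let $0<\varepsilon<1/2$ and*

$$1/\delta=\lceil\log_2(1/\varepsilon)\rceil\,\lceil2\ln(r/\varepsilon)\rceil.$$

*There are finitely many symmetric matrix functions $U_j$, times $\tau_j\ge0$, and a matrix function $R\succeq0$ such that*

$$T_1B=\sum_jT_{\tau_j}\big[(T_\delta U_j)^2\big]+R,\qquad\sum_j\|U_j\|_{L^2}^2\le2,\qquad\mathbb E\operatorname{Tr}R\le\varepsilon.$$

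The Fourier coefficients of $T_\delta U_j$ decay exponentially beyond degree $1/\delta$. This degree is polylogarithmic in both $r$ and $1/\varepsilon$, and it does not depend on the number of variables.

We apply Lemma 4.1 to a random hypergraph. Set

$$q=\lceil m/(2d)\rceil,\qquad V=[q]\times[n],\qquad\gamma=\frac1{2^{d+4}t^{d-1}},\qquad\eta=n^{-\gamma}.$$

Note that $dq\le m$ when $m\ge d$. The vertices are the elements of $[d]\times V$. An edge $e\in V^d$ contains the vertices $(j,e_j)$ for $j\in[d]$. The hypergraph $G\subset V^d$ contains each edge independently with probability $\eta$.

A *selection* $s\in[n]^{d\times q}$ selects the $dq$ vertices $(j,(i,s_{j,i}))$. Let $E_s$ be the set of all $q^d$ edges on the selected vertices, and define

$$\operatorname{val}(s,G)=|G\cap E_s|/q^d.$$

**Proposition 4.2.** *Let $d\le t\le m$ and $n\ge(2m)^{Ct^{d-1}}$. Suppose that $r\times r$ matrices $F_s,B(G)\succeq0$ satisfy*

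$$\left|\operatorname{Tr}(F_sB(G))-\left(\tfrac14-\operatorname{val}(s,G)\right)\right|\le n^{-t}$$

*for every $s$ and every $G$ in a set of probability at least $1-n^{-t}$. Then $r>n^{t/4}$.*

The link to networks is geometric. We represent each edge by a small cluster of data points. A 3-layer unit can detect all the edges of any $E_s$, while a unit of any depth can only detect edges on $O(m)$ vertices. An accurate convex model must therefore certify that a typical $G$ has no dense selection. Proposition 4.2 shows that such certificates are large.

## 5 Conclusion

The switching structure of 1-D sign networks extends to every dimension, where it removes one dimension from the cost of convex training. For sufficiently deep networks, no semidefinite model does better, up to constants.

Several limitations remain. The constants depend on $d$, and the lower bound concerns worst-case data. It applies to models built before the labels are seen, so it does not bound the running time of arbitrary algorithms. The matching upper bound needs $L\ge3+t^{d-1}$, which leaves the optimal trade-off at smaller depths open.

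# Appendix

## A Proofs of results in Section 4

### A.1 Smoothed squares

For a matrix function $Y\succeq0$, define

$$\operatorname{Ent}(Y)=\mathbb E\operatorname{Tr}(Y\ln Y),\qquad\mathcal V(Y)=T_\delta Y-(T_\delta\sqrt Y)^2.$$

**Lemma A.1.** *We have $0\preceq\mathcal V(Y)\preceq T_\delta Y$ and*

$$\mathbb E\operatorname{Tr}\mathcal V(Y)\le\operatorname{Ent}(Y)-\operatorname{Ent}(T_\delta Y).$$

*Proof.* Fix $G$. Let $\mathbb E'$ denote expectation over its noisy copy $G'$, and put $Y'=Y(G')$ and $\bar Y=\mathbb E'Y'$. Then

$$\mathcal V(Y)(G)=\mathbb E'\big(\sqrt{Y'}-\mathbb E'\sqrt{Y'}\big)^2\succeq0.$$

The bound $\mathcal V(Y)\preceq T_\delta Y$ is immediate from the definition.

Almost surely the range of $Y'$ lies in that of $\bar Y$, so we may restrict to the latter and assume $\bar Y\succ0$. The inequality $\ln x\le x-1$ gives

$$(\sqrt a-\sqrt b)^2\le a\ln a-a\ln b-a+b\qquad(a\ge0,\ b>0).$$

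Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigensystems of $Y'$ and $\bar Y$. Apply the inequality to $(a_i,b_j)$, multiply by $\langle u_i,v_j\rangle^2$, and sum. This yields

$$\big\|\sqrt{Y'}-\sqrt{\bar Y}\big\|_F^2\le\operatorname{Tr}\big(Y'\ln Y'-Y'\ln\bar Y-Y'+\bar Y\big).$$

The mean minimizes mean squared distance, so

$$\operatorname{Tr}\mathcal V(Y)(G)\le\mathbb E'\big\|\sqrt{Y'}-\sqrt{\bar Y}\big\|_F^2\le\mathbb E'\operatorname{Tr}(Y'\ln Y')-\operatorname{Tr}(\bar Y\ln\bar Y).$$

Averaging over $G$ completes the proof. ∎

*Proof of Lemma 4.1.* Put $J=\lceil\log_2(1/\varepsilon)\rceil$ and $I=\lceil2\ln(r/\varepsilon)\rceil$, so that $\delta=1/(IJ)$. Call $\mathbb E\operatorname{Tr}Y$ the *mass* of $Y$. We show that smoothing for time at most $1/J$ lets us remove half of the mass as a square.

Suppose $Y\succeq0$ has trace at most 1 everywhere and mass $\mu>\varepsilon$. Each $Y_i=T_{i\delta}Y$ has the same properties. Its eigenvalues lie in $[0,1]$ and have overall mean $\mu/r$. By Jensen's inequality,

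$$-\mu\ln(r/\mu)\le\operatorname{Ent}(Y_i)\le0.$$

Hence some $i\in\{0,\dots,I-1\}$ satisfies

$$\operatorname{Ent}(Y_i)-\operatorname{Ent}(Y_{i+1})\le\mu\ln(r/\varepsilon)/I\le\mu/2.$$

Set $U=\sqrt{Y_i}$ and $Y^+=\mathcal V(Y_i)$. Then

$$T_{(i+1)\delta}Y=(T_\delta U)^2+Y^+,\qquad\|U\|_{L^2}^2=\mu,\qquad(i+1)\delta\le1/J. \tag{5}$$

By Lemma A.1, $Y^+$ is positive semidefinite, has trace at most 1 everywhere, and has mass at most $\mu/2$.

Start with $Y=B$ and repeat with $Y^+$ until the mass is at most $\varepsilon$. This takes at most $J$ rounds, so the total smoothing time is at most 1. Substitute the identities (5) into one another, and smooth for the remaining time. This gives the stated decomposition, where $1-\tau_j$ is the time used in the first $j$ rounds. Finally, $\sum_j\|U_j\|_{L^2}^2\le1+\frac12+\dots\le2$. ∎

### A.2 Planted hypergraphs

*Proof of Proposition 4.2.* Suppose $r\le n^{t/4}$. We construct a linear functional that is negative on the smoothed target and almost nonnegative on the smoothed factorization.

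**Normalization.** Set $B(G)=0$ outside the given set of hypergraphs, and let $g_s(G)=\operatorname{Tr}(F_sB(G))$. Then $0\le g_s\le1$ and

$$\mathbb E\left|g_s-\left(\tfrac14-\operatorname{val}(s,\cdot)\right)\right|\le2n^{-t}. \tag{6}$$

Let $\bar F=\mathbb E_sF_s$ for uniform $s$. Replace $F_s$ by $\bar F^{-1/2}F_s\bar F^{-1/2}$ and $B$ by $\bar F^{1/2}B\bar F^{1/2}$, using the pseudoinverse if needed. This preserves $g_s$ and gives

$$\mathbb E_s\operatorname{Tr}F_s\le r,\qquad\operatorname{Tr}B(G)=\mathbb E_sg_s(G)\le1.$$

**The functional.** For $H\subset V^d$, let $v(H)$ be the number of vertices covered by $H$, and put

$$\chi_H(G)=\prod_{e\in H}\frac{\mathbf 1\{e\in G\}-\eta}{\sqrt{\eta(1-\eta)}}.$$

These functions form an orthonormal basis, and $T_\tau\chi_H=e^{-\tau|H|}\chi_H$. Write $\hat f(H)=\mathbb E[f\chi_H]$ and define

$$\Lambda_sf=\sum_{H\subset E_s,\ v(H)\le2t}\hat f(H)\left(\frac{1-\eta}{\eta}\right)^{|H|/2}.$$

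Without the restriction $v(H)\le2t$, this sum would equal $\mathbb E[f\mid E_s\subset G]$. Therefore

$$\Lambda_sf=\mathbb E[f\mid E_s\subset G]\quad\text{if }\hat f(H)=0\text{ whenever }v(H\cap E_s)>2t. \tag{7}$$

The sum defining $\Lambda_s$ has at most $m^{2t}2^{(2t)^d}$ terms, which is at most $n^{t/16}$ for large $C$. Each term has $|H|\le(2t)^d$. Since $\eta\le1/2$, its absolute value is at most $\eta^{-|H|}\mathbb E|f|\le n^{t/16}\mathbb E|f|$. Thus

$$|\Lambda_sT_\tau f|\le n^{t/8}\,\mathbb E|f|\qquad(\tau\ge0). \tag{8}$$

**Upper estimate.** A single edge covers $d\le2t$ vertices, so (7) gives

$$\Lambda_sT_1\operatorname{val}(s,\cdot)=e^{-1}+(1-e^{-1})\eta\ge e^{-1}.$$

By (6) and (8), every selection satisfies

$$\Lambda_sT_1g_s\le\tfrac14-e^{-1}+2n^{-7t/8}<-\tfrac1{10}. \tag{9}$$

**Choice of a selection.** Apply Lemma 4.1 with $\varepsilon=n^{-t}$, so that $1/\delta\le6(t\ln n)^2$. Put $W_j=T_\delta U_j$. Split $W_j=W'_{j,s}+W''_{j,s}$, where $W'_{j,s}$ contains the Fourier terms with $v(H\cap E_s)\le t$.

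Fix $H$. If $v(H\cap E_s)>t$, then at least $t$ of the at most $d|H|$ vertices of $H$ are selected. For uniform $s$, this has probability at most $(d|H|/n)^t$. By Parseval's identity,

$$\mathbb E_s\sum_j\|W''_{j,s}\|_{L^2}^2\le2\max_{x\ge0}e^{-2\delta x}\left(\frac{dx}n\right)^t\le2\left(\frac{dt}{\delta n}\right)^t\le2n^{-7t/8}.$$

The last step uses $6dt^3\ln^2n\le n^{1/8}$, which holds for large $C$ because $t\le m$. By Markov's inequality, some $s$ satisfies both

$$\operatorname{Tr}F_s\le3r,\qquad\sum_j\|W''_{j,s}\|_{L^2}^2\le6n^{-7t/8}.$$

Fix this $s$ and drop it from the notation for $W'_j$ and $W''_j$.

**Lower estimate.** The function $\operatorname{Tr}(F_s(W'_j)^2)$ is nonnegative because $W'_j$ is symmetric. A product $\chi_H\chi_{H'}$ has Fourier support on subsets of $H\cup H'$. So this function satisfies the condition in (7), as does its image under $T_{\tau_j}$. It follows that

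$$\Lambda_sT_{\tau_j}\operatorname{Tr}\big(F_s(W'_j)^2\big)\ge0.$$

Next, $W_j^2-(W'_j)^2=W_jW''_j+W''_jW'_j$. By Cauchy–Schwarz,

$$\sum_j\mathbb E\left|\operatorname{Tr}\big(F_s(W_j^2-(W'_j)^2)\big)\right|\le3r\sum_j2\|U_j\|_{L^2}\|W''_j\|_{L^2}\le21\,r\,n^{-7t/16}.$$

Also $\mathbb E\operatorname{Tr}(F_sR)\le3rn^{-t}$. Insert the decomposition of Lemma 4.1 into $T_1g_s=\operatorname{Tr}(F_sT_1B)$, and bound these error terms by (8). We obtain

$$\Lambda_sT_1g_s\ge-24\,r\,n^{t/8-7t/16}\ge-24\,n^{-t/16}.$$

For large $C$, this contradicts (9). ∎

## B Proof of the lower bound

### B.1 The data

Order $V$ lexicographically. For each axis $j\in[d]$, choose numbers $\xi_{j,v}$ increasing in $v\in V$, all algebraically independent over $\mathbb Q$. For $\zeta>0$ smaller than every gap between them, consider the grid

$$X=\prod_{j=1}^d\{\xi_{j,v},\ \xi_{j,v}+\zeta:v\in V\}.$$

It has $(2qn)^d$ points. A halfspace *cuts* the vertex $(j,v)$ if it separates two grid points that differ only in coordinate $j$, where they equal $\xi_{j,v}$ and $\xi_{j,v}+\zeta$.

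**Lemma B.1.** *There is an integer $\kappa$, depending only on $d$, such that for sufficiently small $\zeta$ every halfspace cuts at most $\kappa$ vertices on each axis.*

*Proof.* Take a nonempty set $I\subset[d]$ and $|I|+1$ tuples $(v_l)_{l\in I}$ that are pairwise distinct in every coordinate. The square matrix with rows $(1,(\xi_{l,v_l})_{l\in I})$ is nonsingular by algebraic independence. Choose $\zeta$ so small that all these finitely many matrices stay nonsingular when each $\xi$ entry moves by at most $\zeta$.

Let $\kappa$ be the result of applying the map $a\mapsto2a^2$ to $d+1$ a total of $d-1$ times. Suppose a halfspace cuts $\kappa$ vertices $(j,v)$ on axis $j$. Its normal vector has a nonzero $j$th entry. For each such $v$, its boundary contains a point whose $j$th coordinate lies in $[\xi_{j,v},\xi_{j,v}+\zeta]$ and whose other coordinates are grid values.

Consider another axis $l$. Among any $2a^2$ of these points, either $a$ have the same $l$th coordinate, or $a$ have pairwise distinct indices $v_l$. Apply this to each $l\ne j$ in turn. We obtain $d+1$ points and a set $I\ni j$ such that their indices are distinct on each axis in $I$, and their coordinates are constant on every other axis.

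The projections of these points to $\mathbb R^I$ lie on a hyperplane, since the normal has a nonzero $j$th entry. Any $|I|+1$ of them then give a singular matrix, contradicting the choice of $\zeta$. ∎

For an edge $e$ with $e_j=(i_j,a_j)$, define a signed mixed difference over its cluster of $2^d$ grid points:

$$\phi_e(\mathbf u)=\frac12\prod_{j=1}^d(-1)^{i_j-1}\sum_{\omega\in\{0,1\}^d}(-1)^{d-|\omega|}\,\mathbf u\big((\xi_{j,e_j}+\zeta\omega_j)_{j\in[d]}\big).$$

**Lemma B.2.** *Let $L\ge3$ and $m\ge d$, and suppose the data contain $X$.*

1. *For every $\mathbf h\in\mathcal D$, we have $|\phi_e(\mathbf h)|\le2^{d-1}$. Moreover, there are sets $S_j\subset V$ with $|S_j|\le\kappa m$ such that $\phi_e(\mathbf h)=0$ for $e\notin S_1\times\dots\times S_d$.*
2. *For every selection $s$, some $\mathbf h_s\in\mathcal D$ satisfies $\phi_e(\mathbf h_s)=\mathbf 1\{e\in E_s\}$ for all $e$.*

*Proof.* The bound $2^{d-1}$ holds for every sign vector. Let $S_j$ index the vertices on axis $j$ that are cut by a first-layer neuron. If $e_j\notin S_j$, the first-layer output on the cluster of $e$ does not depend on $\omega_j$. Neither does $\mathbf h$, so the sum defining $\phi_e(\mathbf h)$ cancels.

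For the second claim, put

$$\pi_j(x)=\sum_{i=1}^q(-1)^{i-1}\mathbf 1\{x\ge\xi_{j,(i,s_{j,i})}+\zeta/2\}.$$

The thresholds increase with $i$, so $\pi_j$ takes values in $\{0,1\}$. The function

$$\mathbf h_s(x)=\sigma\Big(\sum_j\pi_j(x_j)-d\Big)=2\prod_j\pi_j(x_j)-1$$

is a 3-layer unit with $dq\le m$ first-layer neurons. Further layers can copy its output. Across the pair of grid values indexed by $(i,a)$, the function $\pi_j$ changes by $(-1)^{i-1}\mathbf 1\{a=s_{j,i}\}$. Multiplying over $j$ proves the claim. ∎

### B.2 From models to factorizations

**Lemma B.3.** *Given a convex model of size $r$ and ratio $\alpha$, define*

$$Q=\{\mathbf M\mathbf w:Z(\mathbf w)\succeq0,\ \mathbf c^T\mathbf w\le2\theta\alpha\}.$$

1. *The closure of $Q$ contains $\mathcal D$, and $Q\subset2\alpha\operatorname{conv}\mathcal D$.*
2. *There are positive semidefinite matrices $F_{\mathbf u},B_\ell$ of size $r+2$ with $\ell(\mathbf u)=\operatorname{Tr}(F_{\mathbf u}B_\ell)$, for all $\mathbf u\in Q$ and all affine functions $\ell$ that are nonnegative on $Q$.*
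3. *We have $r^2\ge N-1$.*

*Proof.* For feasible $\mathbf w$, take $\mathbf y=\mathbf M\mathbf w$. Then $\theta p^*(\mathbf y,\beta)\le\beta\mathbf c^T\mathbf w$, and (2) gives

$$\theta\|\mathbf M\mathbf w\|_{\mathcal D}\le\mathbf c^T\mathbf w. \tag{10}$$

Hence $Q\subset2\alpha\operatorname{conv}\mathcal D$. For $\mathbf h\in\mathcal D$, we have $\tilde p(\mathbf h,\beta)\le\theta\alpha\beta$, so some feasible $\mathbf w$ has objective at most $2\theta\alpha\beta$. Both terms of the objective are nonnegative by (10). Thus $\mathbf M\mathbf w\in Q$ and $\|\mathbf M\mathbf w-\mathbf h\|_2^2\le4\theta\alpha\beta$. Letting $\beta\to0$ proves the first claim.

The second claim is the standard factorization argument [11]. Let $Z'(\mathbf w)=Z(\mathbf w)\oplus(2\theta\alpha-\mathbf c^T\mathbf w)$ and $\mathcal W=\{\mathbf w:Z'(\mathbf w)\succeq0\}$. Choose $\mathbf w_0\in\mathcal W$ for which $Z'(\mathbf w_0)$ has maximal rank. By averaging, its range contains that of every $Z'(\mathbf w)$ with $\mathbf w\in\mathcal W$.

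After restricting to this range and to the affine hull of $\mathcal W$, the constraint is strictly feasible. Semidefinite duality gives $B\succeq0$ and $b\ge0$ such that

$$\ell(\mathbf M\mathbf w)=\operatorname{Tr}(Z'(\mathbf w)B)+b\quad\text{on }\mathcal W.$$

Take $B_\ell=B\oplus b$ and $F_{\mathbf u}=Z'(\mathbf w)\oplus1$, for any $\mathbf w\in\mathcal W$ with $\mathbf M\mathbf w=\mathbf u$.

Finally, by (10), any direction that leaves both $Z(\mathbf w)$ and $\mathbf c^T\mathbf w$ unchanged lies in $\ker\mathbf M$. So $\operatorname{rank}\mathbf M\le r^2+1$. The first claim shows that $\operatorname{rank}\mathbf M=N$. ∎

*Proof of Theorem 3.1.* Let $n=\lfloor N^{1/d}/(2q)\rfloor$. For large $C$, we have $n\ge N^{1/(2d)}$, and $n$ satisfies the hypothesis of Proposition 4.2. Take the grid $X$ and add arbitrary points until there are $N$.

Put $K=(4d\kappa+2)m/\gamma$, which is an integer of order $mt^{d-1}$. Call $G$ *sparse* if every product $S_1\times\dots\times S_d$ with $|S_j|\le\kappa m$ contains fewer than $K$ of its edges. It suffices to check sets with $|S_j|=\kappa m$, and there are at most $n^{2d\kappa m}$ such products. For large $C$, we have $(\kappa m)^d\le\eta^{-1/2}$. A union bound gives

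$$\Pr(G\text{ is not sparse})\le n^{2d\kappa m}\big((\kappa m)^d\eta\big)^K\le n^{2d\kappa m-\gamma K/2}=n^{-m}\le n^{-t}.$$

Let $G$ be sparse. By Lemma B.2, $\sum_{e\in G}\phi_e\le2^{d-1}K$ on $\mathcal D$. By Lemma B.3, this sum is at most $2^d\alpha K$ on $Q$. If $\alpha\le c(m/t)^{d-1}$ with $c$ small enough, then $2^d\alpha K\le q^d/4$. Therefore

$$\ell_G(\mathbf u)=\frac14-q^{-d}\sum_{e\in G}\phi_e(\mathbf u)$$

is nonnegative on $Q$.

Lemma B.2 also gives $\ell_G(\mathbf h_s)=\frac14-\operatorname{val}(s,G)$. Choose $\mathbf u_s\in Q$ so close to $\mathbf h_s$ that $|\ell_G(\mathbf u_s)-\ell_G(\mathbf h_s)|\le n^{-t}$ for all $G$. The matrices $F_{\mathbf u_s}$ and $B_{\ell_G}$ then satisfy the hypothesis of Proposition 4.2. Hence

$$r+2>n^{t/4}\ge N^{t/(8d)},$$

and $r\ge N^{t/(9d)}$ for large $C$. ∎

## C Proof of the upper bound

We use the vertex-sensitive form of the cutting theorem.

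**Lemma C.1** ([19, 20]; see also [21]). *Consider $m$ hyperplanes in general position in $\mathbb R^d$, a simplex containing $\nu$ vertices of their arrangement, and $1\le\rho\le m$. The simplex can be subdivided into*

$$O\big(\rho^{d-1}+\nu(\rho/m)^d\big)$$

*simplices, each of whose interiors meets at most $m/\rho$ of the hyperplanes.*

**Lemma C.2.** *Let $1\le t\le m$ and $\rho=m/t$. Every $\mathbf h\in\mathcal D$ is a sum of $O(\rho^{d-1}+\rho^d/k)$ $(k,t)$-switching features.*

*Proof.* Perturb the first-layer hyperplanes, without changing $\mathbf h$, so that they avoid the data, are in general position, and have vertices with distinct first coordinates.

Enclose the data in the interior of a box. Cut the box perpendicular to the first axis into $k$ slabs, each containing at most $m^d/k+1$ vertices. Triangulate each slab into $d!$ simplices and apply Lemma C.1 to each. Every slab is now divided into at most $J=O(\rho^{d-1}+\rho^d/k)$ simplices, each crossed by at most $t$ hyperplanes. A small generic translation of the whole construction puts every data point in the interior of a simplex.

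For such a simplex $\Delta$, the vector $\mathbf h\mathbf 1_\Delta$ is determined by the at most $t$ crossing halfspaces and the $d+1$ halfspaces bounding $\Delta$. Number the simplices of slab $j$ as $\Delta_{j,1},\dots,\Delta_{j,J}$, padding with empty sets. For each $i$, the vector $\sum_{j=1}^k\mathbf h\mathbf 1_{\Delta_{j,i}}$ is a $(k,t)$-switching feature. These $J$ vectors sum to $\mathbf h$. ∎

**Lemma C.3.** *If $kt\le cm$ and $L\ge3+t^{d-1}$, then every $(k,t)$-switching feature lies in $\operatorname{conv}\mathcal D$.*

*Proof.* A switching feature $\mathbf u$ is the average of $\sigma(\mathbf u-\tau\mathbf 1)$ over $\tau$ uniform in $[-1,1]$. So it suffices to realize switching features with values $\pm1$ as units.

The first layer computes the interval boundaries and all the halfspaces. This takes at most $k(t+d+2)$ neurons. There are at most $k(t+d+2)^d$ cells in total. Each cell indicator is an AND of first-layer bits or their negations, so one neuron computes it. The feature is the OR of the indicators of its positive cells.

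Distribute these indicators evenly over the remaining $L-3\ge t^{d-1}$ layers of width $m$. Each such layer also copies the first-layer bits and uses one neuron to store the OR of all earlier indicators. The output neuron takes the final OR. Every layer uses $O(kt)$ neurons, which is at most $m$ for small $c$. ∎

*Proof of Theorem 3.3.* Halfspaces induce at most $2N^d$ subsets of the data. The graph therefore has at most $k(N+1)^2(2N^d)^{t+d+1}$ arcs, each contributing at most $2N+1$ inequalities. Including flow conservation, the size is at most $mN^{Ct}$.

Take a feasible pair $(f,z)$ with prediction vector $\mathbf u$. Decompose $f$ into paths whose weights sum to $|f|$. Assign the value $z_{e,S}/f_e$ to each cell $S$ on each arc $e$ of a path. This makes every path a switching feature, and $\mathbf u$ is their weighted sum. Lemma C.3 converts it into a combination of units with coefficient norm at most $|f|$. This gives the reconstruction and shows that $p^*\le\tilde p$.

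Conversely, Lemma C.2 with $k=\lfloor cm/t\rfloor$ represents every unit by a feasible flow of value at most $C(m/t)^{d-1}$. Scale and add these representations according to an optimal solution of (1). The prediction is unchanged, and the penalty grows by at most this factor. ∎

## D Proofs of the remaining results in Section 3

A feature is determined by $m$ halfspaces and a labeling of their at most $(m+1)^d$ cells. Thus the exact Lasso (1) has size at most

$$2\cdot2^{(m+1)^d}(2N^d)^m, \tag{11}$$

which is $N^{O(m)}$ for large $N$.

*Proof of Theorem 3.4.* For the lower bound, let $t=\lfloor m(c/\alpha)^{1/(d-1)}\rfloor$, with $c$ from Theorem 3.1. If $t\ge d$, apply that theorem. Otherwise $1+m/\alpha^{1/(d-1)}=O(1)$, and the bound $r^2\ge N-1$ suffices.

For the upper bound, let $t=\lceil m(C/\alpha)^{1/(d-1)}\rceil$, with the constants of Theorem 3.3. If $t\le cm$, apply that theorem. Otherwise $m=O(t)$, and (11) suffices. ∎

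*Proof of Corollary 3.5.* The first claim follows from (11) and the lower bound of Theorem 3.4 with $\alpha=1$. The second follows from Theorem 3.3 with $t=1$, or from (11) when $m<1/c$. For the third, fix an integer $t\ge d$ with $t>9db$. For each $m\ge t$, let $N\to\infty$ in Theorem 3.1. The ratio must exceed $c(m/t)^{d-1}$. ∎

*Proof of Proposition 3.6.* For the upper bound, use all $(1,t)$-switching features with values $\pm1$ as columns. For large $N$ there are $N^{O(t)}$ of them, and their convex hull contains all $(1,t)$-switching features. If $t\le cm$, Lemmas C.2 and C.3 give ratio at most $C(m/t)^d$. Take $t=\lceil m(C/\alpha)^{1/d}\rceil$, and use (11) if $t>cm$.

For the lower bound, at least $N$ columns are always needed, so assume $m\ge d$. Use the grid of Appendix B with $n=\lfloor N^{1/d}/(2q)\rfloor$. Let $\beta\to0$ in Definition 2.1 and rescale the $F$ columns by $\theta$. The resulting columns $\mathbf b_1,\dots,\mathbf b_F$ satisfy

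$$\mathbf b_i\in\operatorname{conv}\mathcal D,\qquad\mathcal D\subset\alpha\operatorname{conv}\{\pm\mathbf b_i\}.$$

Put $\lambda_s=q^{-d}\sum_{e\in E_s}\phi_e$. Since $\lambda_s(\mathbf h_s)=1$, every selection $s$ has a column with $|\lambda_s(\mathbf b_i)|\ge1/\alpha$.

Let $\tau=q/(2\alpha^{1/d})$ and fix $\mathbf h\in\mathcal D$. By Lemma B.2, $|\lambda_s(\mathbf h)|\le2^{d-1}$ always. Moreover, $|\lambda_s(\mathbf h)|\le1/(2\alpha)$ unless $s$ selects at least $\tau$ of the at most $d\kappa m$ vertices associated with $\mathbf h$. For uniform $s$ and large $n$, this event has probability at most $(d\kappa m/n)^\tau$.

Write $\mathbf b_i$ as a convex combination of features. If $|\lambda_s(\mathbf b_i)|\ge1/\alpha$, the event occurs for features of total weight at least $1/(2^d\alpha)$. Markov's inequality and a union bound over the columns give

$$1\le F\cdot2^d\alpha\,(d\kappa m/n)^\tau.$$

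Hence $\log F/\log N\ge\tau/d-o(1)$ as $N\to\infty$. Together with $F\ge N$, this proves the claim. ∎
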